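# On the worst-case optimal acceleration of four-parameter Hermitian and skew-Hermitian splitting methods for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The four-parameter preconditioned Hermitian and skew-Hermitian splitting method (4-GPHSS) has two parameters that can be changed without changing the matrices it factorizes. We ask how much such free tuning can achieve when the positive definite (1,1) block $A$ is preconditioned inexactly. Let $\kappa_A$ and $\kappa_B$ bound the condition numbers of the preconditioned $A$ and $B^TB$. For explicit parameters, one of them negative, the preconditioned saddle point matrix has positive eigenvalues with ratio at most $\kappa_A\kappa_B$. This holds for every shift $\omega$ of $A$ up to an explicit threshold. After one scalar rescaling it holds for all $0<\omega\le\infty$, where $\omega=\infty$ requires no solve with $A$. Chebyshev acceleration then gives the factor $(\sqrt{\kappa_A\kappa_B}-1)/(\sqrt{\kappa_A\kappa_B}+1)$. In the worst case over all dimensions, no deterministic method with the same access to $B$ has a smaller factor, even with unlimited exact solves with $A$. For every pair of budgets of operations with $A$ and with $B$, we determine the best worst-case error of such methods, up to constants independent of the budgets.

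**Key–Words:** Saddle point problems, Hermitian and skew-Hermitian splitting, Chebyshev acceleration, optimal convergence factor, lower bounds

## 1 Introduction

We study the saddle point problem

$$\mathcal Az\equiv\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix}\equiv b,\tag{1}$$

where $A\in R^{m\times m}$ is symmetric, $B\in R^{m\times n}$, and

$$\mu I\le A\le LI,\qquad \sigma_{\min}^2I\le B^TB\le\sigma_{\max}^2I\tag{2}$$

with known constants $0<\mu<L$ and $0<\sigma_{\min}\le\sigma_{\max}$. The solution is $z_*=(x_*,y_*)$, and $x_*$ minimizes $\frac12x^TAx-p^Tx$ subject to $B^Tx=q$. A preconditioner $\mathrm{diag}(P_1,Q)$ is included by replacing $A$ and $B$ with $P_1^{-1/2}AP_1^{-1/2}$ and $P_1^{-1/2}BQ^{-1/2}$. Norms without a subscript are Euclidean, and arithmetic is exact.

The Hermitian and skew-Hermitian splitting (HSS) method [1] was applied to (1) in [2], preconditioned in [3], and given a second parameter in [4, 5]. Pan [6] used different pairs of parameters, $(\omega,\tau)$ and $(\alpha,\beta)$, in the two half-steps; see also [7]. The convergence theorem of [6] concerns the exact choice $P_1=A$ and positive parameters with $\omega\tau=\alpha\beta$.

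A step of this method solves with $\omega I+A$ and with $\alpha\beta I+B^TB$. Thus $\omega$ and $\gamma=\alpha\beta$ fix its cost, and two parameters remain free. The last experiment in [6] shows that free retuning can save many steps. This suggests the following question.

*Once the two shifted matrices are fixed, what is the best convergence factor that any tuning, acceleration or further parameters can give, and how does it depend on the shifts?*

Put $D=\gamma I+B^TB$ and $\kappa_A=L/\mu$, and let $\kappa_B$ be the bound that (2) gives for the condition number of $D^{-1}B^TB$. For deterministic methods that apply $B^T$ only together with $D^{-1}$, we show that the best worst-case factor per solve with $D$ is

$$\rho_1=\frac{\sqrt{\kappa_A\kappa_B}-1}{\sqrt{\kappa_A\kappa_B}+1}.$$

It does not depend on $\omega$. Chebyshev-accelerated 4-GPHSS attains it with $\tau<0$, after a scalar rescaling of $D$ if $\omega$ is large. In the worst case, one product with $A$ per step is therefore as good as any number of exact solves with $A$. Theorem 7 gives the whole trade-off between operations with $A$ and with $B$. It also covers methods that use only products with $A$, $B$ and $B^T$.

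Two lines of earlier work are closest. The first concerns real spectra. Simoncini and Benzi [8] proved that the HSS-preconditioned matrix has real eigenvalues for small shifts. Bramble and Pasciak [9] and Schöberl and Zulehner [10] gave positive definite reformulations of (1), and our case $\omega=\infty$ has the form of the block factorizations studied by Krzyżanowski [11]. What we add is the choice of parameters, the bound $\kappa_A\kappa_B$ and its optimality. Section 4 shows that the preconditioners of [9, 10] miss this bound under every admissible scaling when $\kappa_B>1$.

The second concerns first-order complexity. Building on Scaman et al. [12], Salim et al. [13] showed that the optimal orders are $\sqrt{\kappa_A}\log(1/\varepsilon)$ gradients and $\sqrt{\kappa_A\kappa_B}\log(1/\varepsilon)$ constraint products. See [14] for recent work on bilinearly coupled problems. The results of [12, 13] cover nonquadratic objectives, which we do not treat, but they leave constant factors in the operation counts open. For quadratic objectives we determine those factors, which to our knowledge has not been done before.

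## 2 The accelerated four-parameter HSS iteration methods

Let $H=\mathrm{diag}(A,0)$, $S=\mathcal A-H$, $\Omega=\mathrm{diag}(\omega I_m,\tau I_n)$ and $\Lambda=\mathrm{diag}(\alpha I_m,\beta I_n)$. The 4-GPHSS iteration [6] is

$$\begin{cases}(\Omega+H)z^{(k+\frac12)}=(\Omega-S)z^{(k)}+b,\\ (\Lambda+S)z^{(k+1)}=(\Lambda-H)z^{(k+\frac12)}+b.\end{cases}\tag{3}$$

We take $\omega,\alpha,\beta>0$ and $\tau\notin\{0,-\beta\}$. A step of (3) adds to $z$ the correction

$$\Delta(z)=(\Lambda+S)^{-1}(\Omega+\Lambda)(\Omega+H)^{-1}(b-\mathcal Az).$$

Put $F=(\alpha+\omega)(\omega I+A)^{-1}$ and $f=1+\beta/\tau$. Block elimination gives $\Delta(z)=(\Delta x,\Delta y)$, where

$$\begin{cases}r=F(p-Ax-By),\\ \tilde x=x+r/(\alpha f),\\ \Delta y=\alpha f\,\widehat D^{-1}(B^T\tilde x-q),\\ \Delta x=(r-B\Delta y)/\alpha,\end{cases}\tag{4}$$

and $\widehat D=\alpha\beta I+B^TB$. From now on we allow any symmetric positive definite $\widehat D$ in (4). In all cases $\Delta(z)=-K(z-z_*)$ for a matrix $K$, which we call the preconditioned matrix.

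Since $r=F(p-By+\omega x)-(\alpha+\omega)x$, one solve with $\omega I+A$ is the only use of $A$. If $By$ is updated along with $y$, then (4) applies each of $B$, $B^T$ and $\widehat D^{-1}$ once.

For given shifts $\omega$ and $\gamma$ we choose

$$\alpha=L,\qquad\beta=\frac\gamma L,\qquad\tau=-\frac{\gamma(\omega+\mu)}{\omega(L-\mu)}.\tag{5}$$

With the notation

$$\theta=\frac{\omega+L}{\omega+\mu},\qquad\chi=\frac{\omega}{\omega+L},$$

this gives $f=\mu\theta/L$. We also allow the limit $\omega=\infty$, in which $F=I$ and $\theta=\chi=1$. Then (4) uses one product with $A$ and no solve with it.

Let $T_k$ be the Chebyshev polynomial of degree $k$. We accelerate (4) by the semi-iteration of [15].

**Algorithm 1.** *(The accelerated 4-GPHSS method)*

Let $0<\omega\le\infty$ and use the parameters (5). Suppose that the eigenvalues of $\widehat D^{-1}B^TB$ lie in $[d_0,d_1]$, where

$$d_0>0,\qquad 1/\theta\le d_1\le1.\tag{6}$$

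Put $\xi_-=\theta d_0/\kappa_A$, $\xi_+=\theta d_1$ and $\zeta=(\xi_++\xi_-)/(\xi_+-\xi_-)$. Starting from $z^{(-1)}=z^{(0)}=(p/L,0)$, compute

$$z^{(k+1)}=z^{(k-1)}+c_k\Big(z^{(k)}-z^{(k-1)}+\frac{2\,\Delta(z^{(k)})}{\xi_++\xi_-}\Big),$$

where $c_0=1$ and $c_k=2\zeta T_k(\zeta)/T_{k+1}(\zeta)$ for $k\ge1$. After $k$ steps return $(\tilde x^{(k)},y^{(k)})$, where $\tilde x^{(k)}$ is obtained from $z^{(k)}$ by the first two lines of (4).

Condition (6) can always be met by multiplying $\widehat D$ by a scalar, which does not change $d_1/d_0$.

## 3 Convergence analysis

We first bring $K$ to a convenient form.

**Lemma 2.** *Let $E=FA/\alpha-fI$ and $G=F(I-A/\alpha)$. In the variables $s=\alpha x+By$ and $y$, the matrix $K$ becomes*

$$\widehat K=\begin{pmatrix}fI+E&GB\\ \widehat D^{-1}B^TE&\widehat D^{-1}B^T(fI+G)B\end{pmatrix}.\tag{7}$$

*If $(s,y)$ represents the error $z-z_*$, then*

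$$-\alpha f(\tilde x-x_*)=Es+(fI+G)By.\tag{8}$$

*Proof.* By subtracting the solution we may assume that $b=0$. Substituting $x=(s-By)/\alpha$ in (4) gives $-r=(fI+E)s+GBy$. Since $\alpha\Delta x+B\Delta y=r$, this is the first row of (7). Next, $-\alpha f\tilde x=-r-f(s-By)$, which is (8). The third line of (4) now gives the second row. □

**Theorem 3.** *Assume (2), (5) and (6), with $0<\omega\le\infty$. Then all eigenvalues of $K$ are real and lie in $[\xi_-,\xi_+]$. Put*

$$\kappa=\frac{\xi_+}{\xi_-}=\kappa_A\frac{d_1}{d_0},\qquad R^2=y_*^T\widehat Dy_*+x_*^T(A-\mu I)(LI-A)x_*.$$

*For every $k\ge0$, Algorithm 1 satisfies*

$$\max\big\{\mu\|\tilde x^{(k)}-x_*\|,\ \|y^{(k)}-y_*\|_{\widehat D}\big\}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^kR.\tag{9}$$

*Proof.* With the parameters (5),

$$E=\frac{\chi\theta}{L}F(A-\mu I),\qquad G=\frac1LF(LI-A).\tag{10}$$

These matrices commute and are positive semidefinite. Direct substitution gives

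$$E+\chi G=(1-f)I,\qquad \chi^{-1}E+G=(\theta-f)I.\tag{11}$$

Define

$$J=(EG)^{1/2},\qquad C=\begin{pmatrix}fI+E&J\\J&fI+G\end{pmatrix}.$$

For $\omega=\infty$, the matrix $LC$ is the dilation of $A$ with spectrum $\{\mu,L\}$, a construction that goes back to Halmos [16]. By (11),

$$C-fI=\begin{pmatrix}E&J\\J&G\end{pmatrix},\qquad \begin{pmatrix}I&0\\0&\theta I\end{pmatrix}-C=\begin{pmatrix}\chi G&-J\\-J&\chi^{-1}E\end{pmatrix}.$$

These are the Gram matrices of the block rows $(E^{1/2},\,G^{1/2})$ and $((\chi G)^{1/2},\,-(E/\chi)^{1/2})$. Hence

$$fI\le C\le\mathrm{diag}(I,\theta I).\tag{12}$$

Let $Z=B\widehat D^{-1/2}$ and $W=\mathrm{diag}(I,Z^T)\,C\,\mathrm{diag}(I,Z)$. Since $d_0I\le Z^TZ\le d_1I$, (6) and (12) give

$$\xi_-I=fd_0I\le W\le\theta d_1I=\xi_+I.$$

To relate $W$ to $K$, put

$$K_1=\begin{pmatrix}fI+E&B\\ \widehat D^{-1}B^TEG&\widehat D^{-1}B^T(fI+G)B\end{pmatrix},\quad \Gamma=\begin{pmatrix}G&0\\0&I\end{pmatrix},\quad\Psi=\begin{pmatrix}J&0\\0&\widehat D^{1/2}\end{pmatrix}.$$

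Block multiplication shows that

$$\widehat K\Gamma=\Gamma K_1,\qquad W\Psi=\Psi K_1.\tag{13}$$

If neither $\mu$ nor $L$ is an eigenvalue of $A$, then $\Gamma$ and $\Psi$ are invertible, so $K$ is similar to $W$. By continuity in $A$, the matrices $K$ and $W$ have the same characteristic polynomial in all cases. This proves the first assertion.

The error of the semi-iteration is $z^{(k)}-z_*=\pi_k(K)(z^{(0)}-z_*)$, where

$$\pi_k(\xi)=T_k\Big(\frac{\xi_++\xi_--2\xi}{\xi_+-\xi_-}\Big)\Big/T_k(\zeta).$$

The $s$-component of the initial error is $p-Lx_*-By_*=(A-LI)x_*$. Thus the initial error is represented by $\Gamma u_0$, where $u_0=(-LF^{-1}x_*,\,-y_*)$. By (10) and $\chi\theta\le1$, we have $\|\Psi u_0\|\le R$. By (13), the $k$th error is represented by $\Gamma u_k$ with $u_k=\pi_k(K_1)u_0$, and

$$\|\Psi u_k\|=\|\pi_k(W)\Psi u_0\|\le\frac{R}{T_k(\zeta)}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^kR.$$

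The second block of $\Psi u_k$ is $\widehat D^{1/2}(y^{(k)}-y_*)$. By (8), the second block of $C\,\mathrm{diag}(I,Z)\Psi u_k$ is $-\mu\theta(\tilde x^{(k)}-x_*)$. Since $\|C\|\le\theta$ and $\|Z\|\le1$, both bounds in (9) follow. □

To treat shifted solves and plain products together, fix $\gamma>0$ and $\nu\ge0$ and put

$$D=\gamma I+\nu B^TB,\quad t_0=\frac{\sigma_{\min}^2}{\gamma+\nu\sigma_{\min}^2},\quad t_1=\frac{\sigma_{\max}^2}{\gamma+\nu\sigma_{\max}^2},\quad\kappa_B=\frac{t_1}{t_0}.\tag{14}$$

The eigenvalues of $D^{-1}B^TB$ lie in $[t_0,t_1]$. Iteration (3) has $\nu=1$. For $\nu=0$ there is nothing to solve, and $\kappa_B=\sigma_{\max}^2/\sigma_{\min}^2$.

**Corollary 4.** *Assume (2), let $\nu=1$, and suppose that $\gamma(\omega+\mu)\le\sigma_{\max}^2(L-\mu)$. Then the preconditioned matrix of the unmodified iteration (3), with parameters (5), has positive eigenvalues with ratio at most $\kappa_A\kappa_B$, and (9) holds with $\kappa=\kappa_A\kappa_B$. With $\widehat D=t_1D$, the same conclusions hold for all $0<\omega\le\infty$ and all $\nu\ge0$.*

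*Proof.* For $\nu=1$ we have $t_1<1$, and the stated inequality is equivalent to $\theta t_1\ge1$. For $\widehat D=t_1D$ we have $[d_0,d_1]=[1/\kappa_B,1]$. Theorem 3 applies in both cases. □

**Remark 5.** No bound independent of $\omega$ is possible for (3) with positive parameters satisfying $\omega\tau=\alpha\beta$. This includes the one- and two-parameter methods. Take $A=\mu I$, $m>n$ and $\|B\|=\sigma_{\max}$. Then $F$ is a scalar and $f=F(\omega+\mu)/\alpha$. By (7), $\ker B^T$ contributes the eigenvalue $F\mu/\alpha$. The largest singular value contributes a $2\times2$ block with trace $(1-t_1)F\mu/\alpha+t_1(F+f)\ge t_1f$. So the ratio of the extreme eigenvalue moduli is at least $t_1(\omega+\mu)/(2\mu)$.

We now turn to optimality. For the rest of this section assume $\sigma_{\min}<\sigma_{\max}$.

**Definition 6.** Let $N_A,N_B\ge1$. An *$(N_A,N_B)$-method* is a deterministic algorithm that is given $m,n,p,q$ and the constants $\mu,L,\sigma_{\min},\sigma_{\max},\gamma,\nu$, and returns a vector $\hat x$. It learns about $A$ and $B$ only through

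1. at most $N_A$ *$A$-calls* $x\mapsto g(A)x$, each with any real function $g$;
2. at most $N_B$ *$D$-solves* $(x,y)\mapsto D^{-1}(B^Tx+y)$;
3. at most $N_B$ products $y\mapsto By$.

The order of the calls, their arguments and the output may depend arbitrarily on earlier answers. We write $e(N_A,N_B)$ for the infimum over such methods of the supremum of $\|\hat x-x_*\|/\|b\|$ over all problems (1)–(2), of all dimensions, with $b\ne0$.

For $\nu=1$, formula (4) shows that this class contains 4-GPHSS started from $y^{(0)}=0$, with any fixed or adaptive parameters satisfying $\alpha\beta=\gamma$. It also contains Krylov methods for the left-preconditioned system. For $\nu=0$ it contains all deterministic methods based on products with $A$, $B$ and $B^T$.

Define $\delta>0$ by $\tanh\delta=\kappa_B^{-1/2}$, and put

$$\rho_j=\frac{\sqrt{\kappa_A}-\tanh j\delta}{\sqrt{\kappa_A}+\tanh j\delta},\qquad \Phi(N_A,N_B)=\min_{j_1+\dots+j_{N_A}=N_B}\ \prod_{i=1}^{N_A}\rho_{j_i},\tag{15}$$

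where the $j_i$ are nonnegative integers. Then $\rho_0=1$, the number $\rho_1$ is the factor stated in the Introduction, and $\rho_j$ decreases to $\rho_\infty=(\sqrt{\kappa_A}-1)/(\sqrt{\kappa_A}+1)>0$.

With $\eta=\kappa_A^{-1/2}$, the derivative of $-\ln\rho_j$ with respect to $j$ is $2\eta\delta/(1+(1-\eta^2)\sinh^2j\delta)$, which is strictly decreasing. So the minimum in (15) is attained when the $j_i$ differ by at most one:

$$\Phi(N_A,N_B)=\rho_j^{\,N_A-h}\rho_{j+1}^{\,h}\qquad\text{if }N_B=jN_A+h,\quad 0\le h<N_A.\tag{16}$$

Merging two parts of a partition and using $\rho_i\rho_j\ge\rho_\infty\rho_{i+j}$ gives

$$\Phi(N_A+1,N_B)\ge\rho_\infty\Phi(N_A,N_B).\tag{17}$$

**Theorem 7.** *There is a constant $C_0$, depending only on $\mu,L,\sigma_{\min},\sigma_{\max},\gamma,\nu$, such that for all $N_A,N_B\ge1$*

$$\frac{\rho_\infty}{2\sqrt{\mu L}}\,\Phi(N_A,N_B)\le e(N_A,N_B)\le C_0\,\Phi(N_A,N_B).\tag{18}$$

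*The upper bound is achieved by at most two runs of Algorithm 1, with any $0<\omega\le\infty$. In particular, it is achieved by a method whose $A$-calls are all products with $A$.*

The lower bound uses a chain along which information travels slowly, as in [12, 13], and a resisting oracle, as in [17]. The additional idea is to build $A$ during the run, from blocks fitted to the gaps between the $A$-calls.

Put $\ell=N_B$ and $c=(t_0t_1)^{1/4}/\sqrt2$. Divide the coordinates of $R^{2\ell+2}$ into *levels* $0,1,\dots,\ell+1$. The first and last levels have one coordinate each, and the others have two. Define $Z_0:R^{\ell+1}\to R^{2\ell+2}$ by

$$(Z_0v)_0=cv_1,\qquad(Z_0v)_{\ell+1}=cv_{\ell+1},$$

$$(Z_0v)_i=\Big(\sqrt{t_0}\,\frac{v_i+v_{i+1}}2,\ \sqrt{t_1}\,\frac{v_i-v_{i+1}}2\Big),\qquad1\le i\le\ell.$$

Since $t_0\le2c^2\le t_1$, summing over the levels gives $t_0I\le Z_0^TZ_0\le t_1I$. As $\nu t_1<1$, we may put

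$$D_0=\gamma(I-\nu Z_0^TZ_0)^{-1},\qquad B_0=Z_0D_0^{1/2}.$$

Then $D_0=\gamma I+\nu B_0^TB_0$, and $B_0$ satisfies (2).

**Lemma 8.** *Partition the levels $1,\dots,\ell$ into consecutive cells of lengths $j_1,j_2,\dots$. There is a symmetric matrix $A_0$ with $\mu I\le A_0\le LI$ and the following properties.*

*(a) It is block diagonal with respect to level $0$, the cells and level $\ell+1$. The two end blocks equal $\sqrt{\mu L}$, and the block of a cell depends only on its length.*

*(b) Let $p_0$ equal $-2c\sqrt{\mu L}$ at level $0$ and vanish elsewhere. The solution $x_*$ of (1) with data $A_0$, $B_0$, $p_0$ and $q=0$ equals $c\prod_i\rho_{j_i}$ at level $\ell+1$.*

*Proof.* Let $\Sigma$ change the sign at level $0$, exchange the two coordinates at each level $1,\dots,\ell$, and fix level $\ell+1$. For any $v,v'$ and $1\le i\le\ell$,

$$(Z_0v)_i\cdot(\Sigma Z_0v')_i=c^2(v_iv_i'-v_{i+1}v_{i+1}').$$

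The sum telescopes and cancels the two end terms. Hence $Z_0^T\Sigma Z_0=0$.

Let $U(\varphi)=\cosh\varphi+\eta\sinh\varphi$, which is positive because $\eta<1$. Define $v$ by $v_1=1$ and, for a cell with levels $i,\dots,i+j-1$,

$$v_{i+h}=v_i\,\frac{U((j-2h)\delta)}{U(j\delta)},\qquad0\le h\le j.$$

Then $v_{i+j}=\rho_jv_i$, so $v_{\ell+1}=\prod_i\rho_{j_i}$. Put $w=Z_0v$ and $x=\Sigma w$. Then $B_0^Tx=0$.

Let $\bar w$ and $\bar x$ be the restrictions of $w$ and $x$ to a cell of length $j$, and put $\varphi_h=(j-2h-1)\delta$ for $0\le h<j$. We have $\sqrt{t_0}\cosh\delta=\sqrt{t_1}\sinh\delta$. The addition formulas therefore show that, up to one positive factor for the whole cell,

$$\bar w_h=(U(\varphi_h),U'(\varphi_h)),\qquad\bar x_h=(U'(\varphi_h),U(\varphi_h)).$$

Moreover,

$$U^2+U'^2=(1+\eta^2)\cosh2\varphi+2\eta\sinh2\varphi,\qquad 2UU'=2\eta\cosh2\varphi+(1+\eta^2)\sinh2\varphi.$$

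The $\varphi_h$ are symmetric about zero, so the terms with $\sinh$ cancel on summation. Thus

$$\|\bar w\|=\|\bar x\|,\qquad\bar w^T\bar x=\frac{2\eta}{1+\eta^2}\|\bar x\|^2=\frac{2\sqrt{\mu L}}{L+\mu}\|\bar x\|^2.\tag{19}$$

Put $u=\sqrt{\mu L}\,\bar w-\mu\bar x$. By (19), $u\ne0$ and $u^T(\sqrt{\mu L}\,\bar w-L\bar x)=0$. The last equation says that $\|u\|^2=(L-\mu)u^T\bar x$. As the block of this cell we take

$$\mu I+(L-\mu)\,uu^T/\|u\|^2.$$

It has eigenvalues $\mu$ and $L$, depends only on $j$, and maps $\bar x$ to $\mu\bar x+u=\sqrt{\mu L}\,\bar w$.

Finally put $y=-\sqrt{\mu L}\,D_0^{-1/2}v$. Then $A_0x+B_0y=A_0x-\sqrt{\mu L}\,w$ vanishes on every cell and at level $\ell+1$, and it equals $-2c\sqrt{\mu L}$ at level $0$. So $(x,y)$ is the solution, and $x_{\ell+1}=cv_{\ell+1}$. □

*Proof of Theorem 7. Lower bound.* Let $X_s$ be the span of the levels $0,\dots,s$, and let $Y_s=D_0^{-1/2}\mathrm{span}\{e_1,\dots,e_s\}$, with $Y_0=\{0\}$. The matrix $D_0^{-1}$ is tridiagonal, and $D_0^{-1}B_0^T=D_0^{-1/2}Z_0^T$. Hence

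$$B_0Y_s\subset X_s,\qquad D_0^{-1}(B_0^TX_s+Y_s)\subset Y_{s+1}.\tag{20}$$

Let $d=2N_A+3N_B+2$. The *model problem* has matrices $A_0\oplus\mu I_d$ and $B_0\oplus\sigma_{\min}I_d$, and right-hand sides $p_0\oplus0$ and $0$. The partition defining $A_0$ will be chosen during the run.

Give the method these dimensions, $p=p_0\oplus0$ and $q=0$. We maintain linear isometries $O_x$ and $O_y$ from subspaces of the method's $x$- and $y$-spaces into those of the model. Initially $O_x$ is the identity on $\mathrm{span}\{p\}$, and $O_y$ has domain $\{0\}$. After $s$ $D$-solves we require

$$\mathrm{ran}\,O_x\subset X_s\oplus R^d,\qquad\mathrm{ran}\,O_y\subset Y_s\oplus R^d.\tag{21}$$

Each call is answered as follows.

1. If an argument has a nonzero component orthogonal to the domain of its isometry, extend the isometry by sending that direction to a direction in $0\oplus R^d$ orthogonal to the current range. This is possible because at most $d$ vectors, including the output, are ever added to either domain.
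2. If the call is an $A$-call, make a new cell from those levels among $1,\dots,s$ that are not yet in a cell, if there are any. By Lemma 8(a), $X_s$ is now invariant under $A_0$, and the action of $A_0$ on it does not depend on later cells.
3. Evaluate the call in the model, on the images of its arguments. If necessary, extend the relevant isometry by one dimension so that its range contains the result. Return the preimage of the result.

By (20) and step 2, this preserves (21).

When the method stops, apply step 1 to its output $\hat x$, and put any remaining levels up to $\ell$ into a last cell. There are at most $N_A+1$ cells, of total length $N_B$. Extend $O_x$ and $O_y$ to orthogonal matrices and set

$$A=O_x^T(A_0\oplus\mu I)O_x,\qquad B=O_x^T(B_0\oplus\sigma_{\min}I)O_y.$$

This problem satisfies (2) and reproduces every answer given, so the method returns $\hat x$ on it. By (21), $O_x\hat x$ vanishes at level $\ell+1$. Lemma 8(b) and (17) give

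$$\|\hat x-x_*\|\ge c\,\Phi(N_A+1,N_B)\ge\frac{\rho_\infty\|b\|}{2\sqrt{\mu L}}\,\Phi(N_A,N_B).$$

*Upper bound.* As in [12, 13], we precondition the constraints by a Chebyshev polynomial. For $j\ge1$ put

$$\psi_j(t)=\frac{\cosh2j\delta-T_j\big(\frac{t_1+t_0-2t}{t_1-t_0}\big)}{\cosh2j\delta+1}.$$

Since $(t_1+t_0)/(t_1-t_0)=\cosh2\delta$, we have $\psi_j(0)=0$. Hence $\psi_j(t)=t\phi_j(t)$ with $\deg\phi_j=j-1$. Also $\tanh^2j\delta\le\psi_j\le1$ on $[t_0,t_1]$. Define

$$\widehat D_j^{-1}=\phi_j(D^{-1}B^TB)D^{-1}.$$

This is a positive function of $B^TB$, and (6) holds with $[d_0,d_1]=[\tanh^2j\delta,1]$. Thus $\kappa=\kappa_A\coth^2j\delta$, and the factor in (9) is exactly $\rho_j$.

A run of $k$ steps with $\widehat D_j$ uses $k+1$ $A$-calls, $jk$ $D$-solves and $jk$ products with $B$. Since $B^TB\le\widehat D_j\le\kappa_BB^TB$, (9) shows that its output $\hat z=(\hat x,\hat y)$ satisfies

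$$\|\hat z-z_*\|\le C_1\rho_j^k\|z_*\|,\tag{22}$$

where $C_1\ge1$ depends only on the six constants.

Let $N_A\ge4$, and use (16) to write $\Phi(N_A-3,N_B)=\rho_j^{k_1}\rho_{j+1}^{k_2}$. Make $k_1$ steps with $\widehat D_j$; if $j=0$, take $\hat z=0$ instead. Then make $k_2$ steps with $\widehat D_{j+1}$ on the equation for $z_*-\hat z$, and add the two outputs. The new right-hand side $p-A\hat x-B\hat y$ costs one product with $A$. The new right-hand side $q-B^T\hat x$ need not be formed, since it occurs only inside $D$-solves.

Both budgets are respected. By (22) and (17), the final error is at most $C_1^2\rho_\infty^{-3}\Phi(N_A,N_B)\|z_*\|$. For $N_A\le3$ the output $0$ satisfies the same bound, because then $\Phi\ge\rho_\infty^3$. Finally, $\|z_*\|/\|b\|$ is bounded in terms of the constants in (2). □

**Corollary 9.** *Among the methods of Definition 6, the optimal worst-case factor per $D$-solve is $\rho_1$ whenever $N_A\ge N_B$. If $N_B=jN_A$ for a fixed integer $j\ge1$, the optimal worst-case factor per $A$-call is $\rho_j$.*

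*Proof.* By (16), $\Phi=\rho_1^{N_B}$ in the first case and $\Phi=\rho_j^{N_A}$ in the second. □

## 4 Numerical examples

The numbers in this section are evaluated from the formulas above. They are not measurements from computer runs.

**The trade-off.** Since $\rho_j>\rho_1^j$ for $j\ge2$, using fewer than one $A$-call per $D$-solve always costs extra $D$-solves. Table 1 gives the asymptotic cost of one decimal digit of accuracy. By Theorem 7, no method of Definition 6 improves on both counts of a column in the worst case.

Table 1: Optimal costs per digit for $\kappa_A=\kappa_B=100$.

| $j$ | 1 | 2 | 5 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|
| $\rho_j$ | 0.9802 | 0.9612 | 0.9114 | 0.8582 | 0.8241 | 0.8182 |
| $A$-calls | 115.1 | 58.1 | 24.8 | 15.1 | 11.9 | 11.5 |
| $D$-solves | 115.1 | 116.3 | 124.1 | 150.6 | 238.0 | $\infty$ |

**Earlier positive definite reformulations.** Let the preconditioners of [9, 10] use scalar multiples of $I$ and $D$ as their blocks. We test them on direct sums of scalar problems satisfying (2). Write $a$ and $t$ for the scaled eigenvalues of $A$ and $D^{-1}B^TB$, so that $t$ ranges over an interval with endpoint ratio $\kappa_B$.

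For [9], the eigenvalues solve $\lambda^2-(a+t)\lambda+t=0$. The required scaling lets $a$ take a value at least $\kappa_A$. The larger root then exceeds both $a$ and $t$, so the smaller is below $t/a$. The worst-case eigenvalue ratio therefore exceeds $\kappa_A\kappa_B$. Since $(a+t)^2/t\ge4a$, it is also at least $4\kappa_A-3$, even when $\kappa_B=1$.

For [10], the eigenvalues solve $\lambda^2-(a+t(2-a))\lambda+t=0$, and $\ker B^T$ contributes the eigenvalue $a$. The required scaling lets $a\le1/\kappa_A$ and $t\ge\kappa_B$ occur. The polynomial equals $t(1-a)(1-t)$ at $\lambda=t$, so for $\kappa_B>1$ its larger root exceeds $t$. The ratio again exceeds $\kappa_A\kappa_B$.

**The test problem of [6].** Here $A$ is tridiagonal, with diagonal entries $i+1$ and off-diagonal entries $1$. The columns of $B$ are multiples of distinct coordinate vectors. Take $P_1=\mathrm{diag}(A)$ and the diagonal matrix $Q=B^TP_1^{-1}B$. Gershgorin's theorem, applied to $P_1^{-1}A$, allows $\mu=1/3$ and $L=5/3$. The scaled $B$ has orthonormal columns.

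With $\omega=\infty$ and $\widehat D=I$, Theorem 3 gives the factor $(\sqrt5-1)/(\sqrt5+1)\approx0.382$ for all $m$ and $n$. Sixteen steps bring the bound (9) below $10^{-6}R$. Each step costs $O(m)$ operations and inverts only diagonal matrices, whereas the method of [6] solves with a shift of $B^TA^{-1}B$.
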